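\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\orc}{\widehat\delta_n^{\,\mathrm{oracle}}}
\newcommand{\mn}[1]{\|#1\|_{*}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Oracle Estimation of a Sparse Pairwise Strategic Network Formation Model When the Groups Cannot Be Recovered}
\author{Claude}
\date{Autonomous unpublished manuscript}

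\begin{document}
\maketitle

\begin{abstract}
We study the pairwise strategic network formation model with grouped sender and receiver effects of \citet{hoshino}. His estimator matches the oracle maximum likelihood (ML) estimator when the network is dense and the groups are a fixed distance apart. We allow the network to be sparse and the groups to be close. Let $s_n$ be the order of the expected degree times the square of the smallest gap between group effects. Recovering the groups requires $s_n$ to be at least of order $\ln n$. We construct an estimator that is asymptotically equivalent to the oracle whenever $s_n\to\infty$, however slowly, and we show that this condition is necessary. If $s_n$ merely exceeds a constant, which permits bounded expected degree, the estimator keeps the parametric rate, and its limiting standardized distance from the oracle is exponentially small in $s_n$. This bound is optimal up to the constant in the exponent. The group memberships are fixed parameters and may be related to the covariates.
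\end{abstract}

\section{Introduction}\label{sec:intro}

Network formation models with agent-specific effects contain at least as many nuisance parameters as agents. One way to avoid the resulting bias is to assume that the effects take only a few values. \citet{hoshino} applies this idea to a directed network in which each dyad plays a complete information game. His main result (Theorem 3.5 there) is that ML estimation on estimated groups has the same normal limit as the oracle estimator that knows the groups. The proof shows that every agent is classified correctly with probability approaching one (w.p.a.1). It assumes a dense network and fixed gaps between the groups. He notes that without density his estimator is in general inconsistent, although the oracle need not be.

Related work follows two routes. The first also relies on classification errors becoming negligible. For panels, see \citet{hahnmoon}, \citet{bm} and \citet{ssp}. \citet{do} allow some units to be misclassified, with a panel length that still dominates the logarithm of the number of units. For networks, \citet{bccz} obtain oracle limits in block models when the degree grows faster than $\ln n$, and \citet{msz} recover latent communities in a logit model with covariates when it grows at least as fast as $\ln n$. The second route avoids classification. Subgraph moments \citep{bcl} apply to very sparse graphs, but use randomly drawn types and no covariates. Conditional likelihoods \citep{graham,jochmans} use the logit form to remove the individual effects. Recently, \citet{ylz} and \citet{fjty} have studied sparse models with reciprocity and unrestricted individual effects. These methods do not aim at the efficiency of the grouped oracle. To our knowledge, that efficiency has not been attained below logarithmic degree when the memberships are fixed parameters.

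In this paper, we determine when it can be attained. Let $d_n$ be the order of the expected number of one-way links per agent, let $\Delta_n$ be the smallest gap between group effects, and put $s_n=d_n\Delta_n^2$. Hoshino's theorem concerns $s_n$ of order $n$. No method recovers the groups if $s_n=o(\ln n)$. We show that the conclusion of his theorem can nevertheless be achieved, for the whole parameter vector, if and only if $s_n\to\infty$. With fixed gaps, any diverging degree is thus enough. When $s_n$ is a large constant, a positive fraction of the agents is misclassified. Our estimator still converges at the parametric rate, and its limiting standardized distance from the oracle is at most $e^{-cs_n}$. No estimator can make this distance smaller than $e^{-Cs_n}$.

The estimator has three steps, which use different dyads. The first gives rough estimates. The second classifies each agent and multiplies the resulting indicator vector by the inverse of that agent's matrix of misclassification probabilities. The third uses these corrected labels in the oracle score equation. The oracle score is bilinear in the membership indicators, so independent unbiased labels leave it unbiased.

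Inverting a misclassification matrix is a known device in latent class analysis \citep{bch} and in learning from noisy labels \citep{ndrt}. Agent-by-agent refinement of a rough partition is standard in community detection \citep{gmzz}, and we rotate the subsamples as in \citet{ccddhnr}. The difficulty here is that each agent's matrix depends on the unknown types of the other agents, many of whom are themselves misclassified. We therefore solve for all the corrected labels jointly. The key fact is that the solution differs from a set of exactly unbiased labels by only $O_P(n^{-1/2})$, even when no individual type can be estimated consistently.

\paragraph{Organization of the paper:}
Section \ref{sec:model} sets out the model and the identification condition. Section \ref{sec:est} defines the estimator and states the main theorem. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:concl} lists what remains open. The proofs are in the Appendix.

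\paragraph{Notation:}
We write $N=n(n-1)$, and $|\cdot|$ is the Euclidean or Frobenius norm. The positive constants $c$ and $C$ may change from line to line and depend only on the constants, dimensions and parameter sets in the assumptions. Limits are taken along any sequence of models that satisfies the assumptions with these held fixed, so all results are uniform over such models. We often drop the subscript $n$.

\section{Model Setup and Identification}\label{sec:model}

\subsection{Pairwise strategic interaction in a sparse network}

There are $n$ agents, and $g_{ij}\in\{0,1\}$ indicates a link from $i$ to $j$. In \citet{hoshino}, each dyad plays a pure strategy Nash equilibrium of
\begin{equation}\label{eq:game}
g_{ij}=\mathbf 1\{\pi_{ij}+\alpha g_{ji}\ge\epsilon_{ij}\},\qquad \pi_{ij}=Z_{ij}^\top\beta+A_i+B_j,
\end{equation}
where $\alpha>0$. The shocks $(\epsilon_{ij},\epsilon_{ji})$ are independent across dyads, with a symmetric joint distribution function $H(\cdot,\cdot;\rho)$ and marginal $F$. Whichever equilibrium is selected, the one-way link $y_{ij}=g_{ij}(1-g_{ji})$ is present exactly when $\epsilon_{ij}\le\pi_{ij}$ and $\epsilon_{ji}>\pi_{ji}+\alpha$. Like Hoshino, who follows \citet{br}, we base estimation on $\by_{ij}=(y_{ij},y_{ji})^\top$, which takes three values.

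To include sparse networks, we suppose that, given all the covariates $Z$,
\begin{equation}\label{eq:model}
\Pr(y_{ij}=1\mid Z)=q_nP_{ij},\qquad P_{ij}=P_{ij}(\theta,A,B)=\Psi_n(\pi_{ij},\pi_{ji};\eta),\qquad\theta=(\beta,\eta).
\end{equation}
The function $\Psi_n$ and the normalizing sequence $q_n\in(0,1]$ are known. We put
\[
d_n=nq_n,\qquad m_n=Nq_n/2.
\]
The effective sample size is $m_n$.

\begin{example}[Random meetings]\label{ex:meet}
Each dyad meets independently with probability $\kappa q_n\le1$, and meetings are not observed. A dyad that meets plays \eqref{eq:game}, and other dyads form no link. Then $\Psi_n(u,v;\eta)=\kappa[F(u)-H(u,v+\alpha;\rho)]$. Here $\eta=(\alpha,\rho,\kappa)$, or $\eta=(\alpha,\rho)$ if $\kappa$ is known. Hoshino's model is the case $\kappa=q_n=1$.
\end{example}

\begin{example}[Rising link costs]\label{ex:cost}
Add the intercept $\ln q_n$ to the payoff in \eqref{eq:game}, and let $H(u,v)=(1+e^{-u}+e^{-v})^{-1}$ be bivariate logistic. Then $\eta=\alpha$ and
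\[
\Psi_n(u,v;\alpha)=(q_n+e^{-u})^{-1}-(q_n+e^{-u}+e^{-v-\alpha})^{-1}.
\]
\end{example}

Only the order of $q_n$ matters in these examples, since a bounded factor is absorbed by $\kappa$ or by the receiver effects.

\begin{assumption}\label{as:sample}
The pairs $(Z_{ij},Z_{ji})$ are uniformly bounded and independent across dyads. Given $Z$, the $\by_{ij}$, $i<j$, are independent and satisfy \eqref{eq:model}.
\end{assumption}

\begin{assumption}\label{as:smooth}
The parameters $\theta$, $A_i$ and $B_i$ range over compact convex sets $\Theta$, $\mathbb A\ni0$ and $\mathbb B$. On a convex set containing all its possible arguments, $\Psi_n$ is three times continuously differentiable, its derivatives of orders $0$ to $3$ are bounded by $C$, $\Psi_n\ge c$, and $1-q_n\Psi_n(u,v;\eta)-q_n\Psi_n(v,u;\eta)\ge c$.
\end{assumption}

The law of the covariates may differ across dyads and may be degenerate. Fixed covariates, such as distances between agents, are therefore covered.

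\subsection{Discrete heterogeneity}

The sender effects take the values $0=a_{0,1}<\dots<a_{0,K^A}$, and the receiver effects take the values $b_{0,1}<\dots<b_{0,K^B}$. Agent $i$ has an unknown, nonrandom type $z_i\in\mathcal K=\{1,\dots,K^A\}\times\{1,\dots,K^B\}$. The parameter of interest is
\[
\delta=(\theta,a_2,\dots,a_{K^A},b_1,\dots,b_{K^B})\in\mathbb D=\Theta\times\mathbb A^{K^A-1}\times\mathbb B^{K^B}.
\]
Its true value $\delta_0$ may vary with $n$.

\begin{assumption}\label{as:group}
The numbers $K^A,K^B\ge2$ are fixed. Each sender group and each receiver group has at least $\tau n$ members, where $0<\tau<1/\max(K^A,K^B)$. The distance from $\delta_0$ to the boundary of $\mathbb D$ is at least $c$.
\end{assumption}

Let $\Delta_n$ be the smallest of the gaps $a_{0,r+1}-a_{0,r}$ and $b_{0,r+1}-b_{0,r}$. For a type $k=(k^A,k^B)$, put $\gamma_k=(a_{0,k^A},b_{0,k^B})$. Define
\[
s_n=d_n\Delta_n^2,\qquad D_{k,l}=\sqrt{d_n}\,|\gamma_k-\gamma_l|.
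\]
Then $D_{k,l}^2\ge s_n$ for $k\ne l$, and $d_n\ge cs_n$.

Write $\bP_{ij}(\delta;k,l)$ for $(P_{ij},P_{ji})^\top$ when $i$ has type $k$ and $j$ has type $l$. The corresponding log-likelihood is
\[
\ell_{ij}(\delta;k,l)=y_{ij}\ln(qP_{ij})+y_{ji}\ln(qP_{ji})+(1-y_{ij}-y_{ji})\ln(1-qP_{ij}-qP_{ji}).
\]
Let $\psi_{ij}(\delta;k,l)$ be its gradient in $\delta$, and let $I_{ij}(\delta;k,l)$ be its Fisher information given $Z$. For any assignment of types $z'$, put
\[
\cI_n(\delta,z')=\frac1m\sum_{i<j}I_{ij}(\delta;z_i',z_j'),\qquad \cI_n=\cI_n(\delta_0,z).
\]
The oracle estimator $\orc$ maximizes $\sum_{i<j}\ell_{ij}(\delta;z_i,z_j)$ over $\mathbb D$.

\subsection{Identification}

\begin{assumption}\label{as:id}
For any two points $(\theta,A,B)$ and $(\theta',A',B')$ of $\Theta\times\mathbb A^n\times\mathbb B^n$,
\[
\frac1N\sum_{i\ne j}\E[P_{ij}(\theta,A,B)-P_{ij}(\theta',A',B')]^2\ge c\Big\{|\theta-\theta'|^2+\frac1N\sum_{i\ne j}(A_i+B_j-A_i'-B_j')^2\Big\}.
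\]
\end{assumption}

This condition replaces Assumptions 3.1--3.3 of \citet{hoshino} and his assumption of nonsingular information. It is a uniform version of those uniqueness and curvature conditions, and we do not claim that they imply it.\footnote{Curvature has to be measured modulo the shift $(A+t,B-t)$. Raising $A_2,\dots,A_n$ and lowering every $B_j$ by the same amount changes only $n-1$ of the indices $\pi_{ij}$. Under the normalization $A_1=0$, the smallest eigenvalue in Hoshino's Assumption 3.3(i) is therefore at most of order $1/n$.} It does not involve the gaps between the groups. The next theorem verifies it when one covariate varies continuously across links.

\begin{theorem}[Identification]\label{thm:id}
Write $Z_{ij}^\top\beta=X_{ij}\beta_1+\bar Z_{ij}^\top\beta_2$, with $\beta_1\ge c$ on $\Theta$. Suppose that each $(X_{ij},X_{ji})$ has a density bounded below by $c$ on a fixed square. Suppose also that the $\bar Z_{ij}$ are nonrandom and bounded, and that $N^{-1}\sum_{i\ne j}(\bar Z_{ij}^\top b+x_i+x_j')^2\ge c|b|^2$ for all $b,x,x'$. Then Assumption \ref{as:id} holds in Example \ref{ex:cost}. It also holds in Example \ref{ex:meet} with standard bivariate normal shocks, provided $|\rho|\le1-c$ and $\kappa\ge c$ on $\Theta$.
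\end{theorem}

Not every sparse model qualifies. If the logistic shocks in Example \ref{ex:cost} were independent, $\Psi_n$ would cease to depend on $\alpha$ as $q_n\to0$. Even the oracle would then fail to estimate $\alpha$ at the rate $m_n^{-1/2}$.

\section{Three-Step Corrected Score Estimation}\label{sec:est}

Assign each dyad at random to one of three folds $E_1,E_2,E_3$, and choose one of its two agents at random as its \emph{owner}. These choices are uniform, mutually independent, and independent of the data. Throughout, $s_0$ is a sufficiently large constant that depends only on the constants in the assumptions.

\subsection{First-step estimator}

Let $(\tilde\delta,\tilde z)$ minimize
\begin{equation}\label{eq:ls}
q^{-1}\sum_{\{i,j\}\in E_1}|\by_{ij}-q\bP_{ij}(\delta;z_i',z_j')|^2
\end{equation}
over $z'\in\mathcal K^n$ and $\delta\in\mathbb D$, subject to $0\le a_2\le\dots\le a_{K^A}$ and $b_1\le\dots\le b_{K^B}$.

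\begin{theorem}\label{thm:pilot}
Suppose that Assumptions \ref{as:sample}--\ref{as:id} hold and $s_n\ge s_0$. There is a constant $C_0$ such that, w.p.a.1,
\begin{equation}\label{eq:pilot}
\tilde\delta\in\mathbb D_n\equiv\{\delta:|\delta-\delta_0|\le C_0d^{-1/2}\},\qquad\frac1n\sum_{i=1}^nD_{\tilde z_i,z_i}^2\le C_0.
\end{equation}
\end{theorem}

The rate $d^{-1/2}$ is slower than the oracle rate by a factor of order $\sqrt n$. With bounded degree it does not even give consistency.

\subsection{Classification and corrected labels}

Let $J_i$ be the set of agents $j$ such that $\{i,j\}$ is in $E_2$ and is owned by $i$. We classify $i$ by the rule
\begin{equation}\label{eq:rule}
\hat z_i=\phi_i\big((\by_{ij})_{j\in J_i}\big)\equiv\argmin_{k\in\mathcal K}\sum_{j\in J_i}|\by_{ij}-q\bP_{ij}(\tilde\delta;k,\tilde z_j)|^2,
\end{equation}
with ties broken in a fixed order. Let $\mathcal F$ be the $\sigma$-field generated by the covariates, the folds, the owners, and the $\by_{ij}$ in $E_1$. Different agents use different dyads, so the $\hat z_i$ are independent given $\mathcal F$.

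A \emph{label} is a vector in $\mathbb R^{\mathcal K}$ whose entries sum to one. The entries may be negative. Let $\be_k$ be the $k$-th unit vector, so that $T^0=(\be_{z_i})_{i\le n}$ is the array of true labels. For an array of labels $T$, put $\bP_{ij}(\delta;k,T_j)=\sum_lT_{jl}\bP_{ij}(\delta;k,l)$. Define the matrix $M_i(\delta,T)$ by
\[
M_i(\delta,T)_{lk}=\Pr\big(\phi_i((\by_j)_{j\in J_i})=l\big),
\]
where the rule $\phi_i$ is held fixed and the $\by_j$ are independent three-valued outcomes with means $q\bP_{ij}(\delta;k,T_j)$. This is a known polynomial in those means, which defines $M_i$ for every $T$. Its columns sum to one.

Given $\mathcal F$, the distribution of $\hat z_i$ is column $z_i$ of $M_i^0\equiv M_i(\delta_0,T^0)$. Hence the infeasible labels
\[
T_i^*=(M_i^0)^{-1}\be_{\hat z_i}
\]
are conditionally independent and satisfy $\E[T_i^*\mid\mathcal F]=\be_{z_i}$. To imitate them, we define $\hat T(\delta)$ as the limit of the iteration
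\begin{equation}\label{eq:fp}
T\mapsto\Phi_\delta(T),\qquad\Phi_\delta(T)_i=M_i(\delta,T)^{-1}\be_{\hat z_i},
\end{equation}
started at $(\be_{\hat z_i})_{i\le n}$.

Some pairs of groups may be much farther apart than others, so we use the weighted norms
\[
|x|_k=\sum_{l\in\mathcal K}(1+D_{k,l})|x_l|,\qquad\|T\|_\infty=\max_i|T_i|_{\hat z_i},\qquad\|T\|_2^2=\frac1n\sum_i|T_i|_{\hat z_i}^2.
\]

\begin{theorem}\label{thm:labels}
Suppose that Assumptions \ref{as:sample}--\ref{as:id} hold and $s_n\ge s_0$. There are a constant $c_1>0$ and events $\Omega_n$, determined by $\mathcal F$ and $\hat z$, such that $\Pr(\Omega_n)\to1$ and the following hold with $\omega=e^{-c_1s_n}$.
\begin{enumerate}[(i)]
\item On $\Omega_n$, we have $n^{-1}\sum_iD_{\hat z_i,z_i}^2\le1$, and $\hat T(\delta)$ exists for every $\delta\in\mathbb D_n$. Moreover, for all $\delta,\delta'\in\mathbb D_n$,
\[
\max_i|\hat T_i(\delta)-\be_{\hat z_i}|_{\hat z_i}\le2\omega,\qquad\|\hat T(\delta)-\hat T(\delta')\|_\infty\le8\omega\sqrt d\,|\delta-\delta'|.
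\]
\item $\E\big[\mathbf 1_{\Omega_n}\|\hat T(\delta_0)-T^*\|_2^2\big]\le C\omega^2/n$.
\end{enumerate}
\end{theorem}

\subsection{Corrected score estimator}

On the third fold, define
\[
S(\delta,T)=\frac3m\sum_{\{i,j\}\in E_3}\ \sum_{k,l\in\mathcal K}T_{ik}T_{jl}\,\psi_{ij}(\delta;k,l),\qquad\hat S(\delta)=S(\delta,\hat T(\delta)).
\]
We solve $\hat S(\delta)=0$ by iterating
\begin{equation}\label{eq:scoring}
\delta\mapsto\delta+\cI_n(\tilde\delta,\tilde z)^{-1}\hat S(\delta)
\end{equation}
from $\tilde\delta$, and call the limit $\hat\delta^{(3)}$. If an iteration is undefined or does not converge, we set $\hat\delta^{(3)}=\tilde\delta$. Rotating the roles of the folds cyclically gives $\hat\delta^{(1)}$ and $\hat\delta^{(2)}$. Our final estimators are
\[
\hat\delta_n=\tfrac13\big(\hat\delta^{(1)}+\hat\delta^{(2)}+\hat\delta^{(3)}\big),\qquad\hat\cI_n=\cI_n(\hat\delta_n,\hat z).
\]
They do not require knowledge of $\Delta_n$. We measure the distance of an estimator $\bar\delta_n$ from the oracle by
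\[
\mathcal R_n(\bar\delta_n)=\E\min\big\{1,\sqrt m\,|\bar\delta_n-\orc|\big\}.
\]
Asymptotic equivalence to the oracle means that $\mathcal R_n(\bar\delta_n)\to0$.

\begin{theorem}[Main result]\label{thm:main}
Suppose that Assumptions \ref{as:sample}--\ref{as:id} hold and $s_n\ge s_0$.
\begin{enumerate}[(i)]
\item We have $\hat\delta_n-\delta_0=O_P(m_n^{-1/2})$ and $\mathcal R_n(\hat\delta_n)\le e^{-cs_n}+o(1)$.
\item For every fixed $v\ne0$, the distribution function of $\sqrt{m_n}\,v^\top(\hat\delta_n-\delta_0)/(v^\top\hat\cI_n^{-1}v)^{1/2}$ is uniformly within $e^{-cs_n}+o(1)$ of the standard normal one.
\item If $s_n\to\infty$, then $\hat\cI_n-\cI_n\overset p\to0$, and
\[
\sqrt{m_n}\,(\hat\delta_n-\orc)\overset p\to0,\qquad\sqrt{m_n}\,\cI_n^{1/2}(\hat\delta_n-\delta_0)\overset d\to \mathcal N(0,\Id).
\]
\end{enumerate}
\end{theorem}

With $q_n=1$ and fixed gaps, part (iii) is the conclusion of Hoshino's Theorem 3.5. It now holds for fixed gaps and any diverging degree, and for dense networks whenever $\sqrt n\Delta_n\to\infty$. With fixed gaps and a sufficiently large constant degree, part (i) gives $\sqrt n$-consistency, and part (ii) bounds the coverage error of the usual confidence intervals.

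\begin{remark}[Unknown numbers of groups]\label{rem:K}
Suppose that only a fixed upper bound on $K^A$ and $K^B$ is known. Add $\lambda_nn(K^A+K^B)$ to \eqref{eq:ls} and minimize over these numbers too. If $\lambda_n\to\infty$ and $\lambda_n=o(s_n)$, the true numbers are selected w.p.a.1, so Theorem \ref{thm:main}(iii) is unchanged. The proof follows that of Theorem \ref{thm:pilot} in Appendix \ref{app:proofs}.
\end{remark}

\section{Limits of Oracle Estimation}\label{sec:lower}

An estimator might also use the mutual links, so a lower bound has to specify how they are formed.

\begin{assumption}\label{as:lower}
We have $d_n\ge1$ and $\partial_u\Psi_n\ge c$. Given $Z$, the pairs $(g_{ij},g_{ji})$ are independent across dyads. A mutual link has probability $q_n\Psi_n^{11}(\pi_{ij},\pi_{ji};\eta)$, where $\Psi_n^{11}\ge c$ satisfies the derivative bounds of Assumption \ref{as:smooth}. The probability of no link is at least $c$.
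\end{assumption}

For $d_n\ge1$, this holds in both models of Theorem \ref{thm:id} if the mutual link is formed whenever it is an equilibrium. Fix $\delta_0$ and the laws of the covariates, and let $\mathcal Z_n$ be the set of memberships allowed by Assumption \ref{as:group}.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions \ref{as:sample}--\ref{as:id} and \ref{as:lower} hold.
\begin{enumerate}[(i)]
\item Every estimator $\bar\delta_n$, which may be randomized and may use the whole network, satisfies
\[
\max_{z\in\mathcal Z_n}\mathcal R_n(\bar\delta_n)\ge e^{-C(1+s_n)}-o(1).
\]
\item Let $s_n$ be bounded and bounded away from zero. No estimator based on the one-way links and the covariates satisfies $\sqrt m\,\cI_n^{1/2}(\bar\delta_n-\delta_h)\overset d\to \mathcal N(0,\Id)$ under $\delta_h=\delta_0+h/\sqrt m$ for every fixed $h$ and every sequence $z\in\mathcal Z_n$.
\item Every classifier $\bar z$ satisfies $\min_{z\in\mathcal Z_n}\Pr(\bar z=z)\le C(1+s_n)/\ln n$ for large $n$.
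\end{enumerate}
\end{theorem}

By part (i), the condition $s_n\to\infty$ in Theorem \ref{thm:main}(iii) is necessary, and the exponential bound in Theorem \ref{thm:main}(i) has the right form. Part (ii) rules out even a locally uniform match with the oracle's limit law. By part (iii), oracle estimation is possible but recovery of the groups is not when $s_n\to\infty$ and $s_n=o(\ln n)$.

\section{Conclusion}\label{sec:concl}

Oracle efficiency in the pairwise strategic model does not require recovery of the groups. It is attainable exactly when the degree times the squared gap between groups diverges, and the parametric rate survives when this product is a large constant.

Several questions remain. First, we have not determined the smallest admissible $s_0$ or the sharp constant in the exponent. Second, for bounded $s_n$ we bound the coverage error but do not derive an exact limit law. Third, the results are statistical, and we make no claim about running time or finite sample performance. Problem \eqref{eq:ls} is combinatorial, although any estimator computed from the first fold that satisfies \eqref{eq:pilot} can replace it. Finally, like Hoshino's model, ours excludes externalities between dyads.

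\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Notations and Basic Bounds}\label{app:notation}

None of the constants below depends on $s_0$, which is chosen last. Since $d\ge cs_0$, we may assume that $d\ge1$ and $\mathbb D_n\subset\mathbb D$ whenever $s\ge s_0$.

\paragraph{Likelihood bounds.}
Put $\bar y_{ij}=q+y_{ij}+y_{ji}$. By Assumption \ref{as:smooth},
\begin{equation}\label{eq:env}
|\partial_\delta^r\ell_{ij}(\delta;k,l)|\le C\bar y_{ij}\quad(1\le r\le3),\qquad\E[\bar y_{ij}^{\,r}\mid Z]\le Cq\quad(1\le r\le4).
\end{equation}
The same bounds hold for derivatives in $(\pi_{ij},\pi_{ji})$. Also, $I_{ij}/q$ is bounded and Lipschitz in $\delta$, so
\begin{equation}\label{eq:info}
|\cI_n(\delta,z')-\cI_n|\le C|\delta-\delta_0|+\frac Cn\sum_i\mathbf 1\{z_i'\ne z_i\}.
\end{equation}

Call a three-valued law with mean $q\bP$ \emph{regular} if both entries of $\bP$ lie in $[c,C]$ and the outcome $(0,0)$ has probability at least $c$. The Kullback--Leibler (KL) and chi-square divergences between two regular laws lie between $cq|\bP-\bP'|^2$ and $Cq|\bP-\bP'|^2$. Indeed, the squared Hellinger distance and the chi-square divergence are of this order, and the KL divergence lies between them. The upper bound on $\sum(p'-p)^2/p$ needs only $p$ to be regular.

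We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $b$ and with total variance $v$, is at least $x>0$ with probability at most $\exp\{-x^2/(2v+2bx/3)\}$.

\paragraph{Weighted norms.}
For a matrix $M$ indexed by $\mathcal K$, put $\mn M=\max_k|M\be_k|_k$. The triangle inequality gives $1+D_{k,l'}\le(1+D_{k,l})(1+D_{l,l'})$. Therefore
\begin{equation}\label{eq:norm}
|x|_k\le(1+D_{k,l})|x|_l,\qquad|Mx|_k\le\mn M\,|x|_k.
\end{equation}
In particular, $\mn\cdot$ is submultiplicative and $\mn\Id=1$. If $M$ and $M'$ are within $1/2$ of $\Id$ in this norm, the Neumann series gives
\begin{equation}\label{eq:inv}
\mn{M^{-1}-\Id}\le2\mn{M-\Id},\qquad\mn{M^{-1}-M'^{-1}}\le4\mn{M-M'}.
\end{equation}
If the columns of $M$ sum to zero, then
\begin{equation}\label{eq:off}
\mn M\le\max_k\sum_{l\ne k}(2+D_{k,l})|M_{lk}|.
\end{equation}
For $\delta\in\mathbb D_n$, we have $|\bP_{ij}(\delta;k,l)-\bP_{ij}(\delta;k,l')|\le Cd^{-1/2}(1+D_{l,l'})$. Hence, if the entries of $x$ sum to zero,
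\begin{equation}\label{eq:zero}
\Big|\sum_lx_l\bP_{ij}(\delta;k,l)\Big|\le Cd^{-1/2}|x|_{l'}\qquad\text{for every }l'\in\mathcal K.
\end{equation}

\section{Proofs of Theorems}\label{app:proofs}

\noindent\textbf{Proof of Theorem \ref{thm:id}}

Put $t_{ij}=\bar Z_{ij}^\top\beta_2+A_i+B_j$. Consider the map that sends $(\beta_1,\eta,t_1,t_2)$ to the function
\[
x\mapsto\big(\Psi_n(u,v;\eta),\Psi_n(v,u;\eta)\big),\qquad u=\beta_1x_1+t_1,\quad v=\beta_1x_2+t_2,
\]
viewed in $L^2$ of the square. We first show that this map and its derivative are injective.

In the normal case, apply $-\partial_{x_1}\partial_{x_2}$. The two components become $\kappa$ times normal densities in $x$. These have variances $\beta_1^{-2}$, correlation $\rho$, and means $-(t_1,t_2+\alpha)/\beta_1$ and $-(t_1+\alpha,t_2)/\beta_1$. Their logarithms are quadratic polynomials, and the parameters are smooth functions of the coefficients. If the map takes equal values at two points, the coefficients agree. If a directional derivative of the map vanishes, so does that of the coefficients. Both claims follow.

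In the logistic case, for every $q\in[0,1]$,
\[
1/\Psi_n(u,v;\alpha)=f_0(x_1)+f_1(x_1)e^{\beta_1x_2},\qquad f_0=q+e^{-u},\quad f_1=f_0^2e^{t_2+\alpha}>0.
\]
The functions $1$, $e^{\beta_1x_2}$, $x_2e^{\beta_1x_2}$ and $e^{\beta_1'x_2}$, with $0<\beta_1'\ne\beta_1$, are linearly independent on any interval. Thus the first component determines $\beta_1,f_0,f_1$, and hence $t_1$ and $t_2+\alpha$, both globally and to first order. The second component determines $t_2$ in the same way.

It follows that the difference quotients of the map are bounded away from zero on compact convex parameter sets, uniformly in $q\in[0,1]$. Otherwise, a convergent subsequence would give two distinct points with the same image or a null direction of the derivative. By the density bound, the left side of Assumption \ref{as:id} is therefore at least
\[
c\Big\{(\beta_1-\beta_1')^2+|\eta-\eta'|^2+\frac1N\sum_{i\ne j}(t_{ij}-t_{ij}')^2\Big\}.
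\]
The last average is at least $c|\beta_2-\beta_2'|^2$. By the triangle inequality and the boundedness of $\bar Z_{ij}$, it is then also at least $cN^{-1}\sum_{i\ne j}(A_i+B_j-A_i'-B_j')^2$.\qed

\begin{lemma}\label{lem:oracle}
Suppose that Assumptions \ref{as:sample}--\ref{as:id} hold and $d\ge1$. Let $W_n=m^{-1/2}\sum_{i<j}\psi_{ij}(\delta_0;z_i,z_j)$. Then the eigenvalues of $\E\cI_n$ lie in $[c,C]$, $\cI_n-\E\cI_n=o_P(1)$, and
\[
\sqrt m\,(\orc-\delta_0)=\cI_n^{-1}W_n+o_P(1),\qquad\cI_n^{-1/2}W_n\overset d\to \mathcal N(0,\Id).
\]
Moreover, the log-likelihood ratio of $\delta_0+h/\sqrt m$ to $\delta_0$ based on the one-way links is $h^\top W_n-h^\top\cI_nh/2+o_P(1)$.
\end{lemma}

\begin{proof}
Let $L(\delta)=m^{-1}\sum_{i<j}[\ell_{ij}(\delta;z_i,z_j)-\ell_{ij}(\delta_0;z_i,z_j)]$. The KL bound, Assumption \ref{as:id}, the group sizes, and $a_1=0$ give $\E L(\delta)\le-c|\delta-\delta_0|^2$. The Hessian of $\E L$ at the interior point $\delta_0$ is $-\E\cI_n$, which gives the lower eigenvalue bound. The matrix $\cI_n$ is an average of independent bounded matrices, which gives the upper bound and the convergence.

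By \eqref{eq:env}, $L(\delta)$ has variance $O(1/m)$, and $L-\E L$ has a Lipschitz constant of order $O_P(1)$. So $L-\E L\to0$ uniformly in probability, and $\orc$ is consistent. Also, $\partial^2L(\delta_0)=-\cI_n+o_P(1)$, and the third derivatives of $L$ are uniformly $O_P(1)$. Taylor's theorem gives both expansions. Normality follows from Lyapunov's theorem, because $m^{-3/2}\sum_{i<j}\E|\psi_{ij}|^3\le Cm^{-1/2}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:pilot}}

For a candidate $(\delta,z')$, put $v_{ij}=\bP_{ij}(\delta;z_i',z_j')-\bP_{ij}(\delta_0;z_i,z_j)$. The criterion \eqref{eq:ls} minus its value at the truth is
\[
U=\sum_{i<j}\mathbf 1\{\{i,j\}\in E_1\}\big[q|v_{ij}|^2-2(\by_{ij}-\E[\by_{ij}\mid Z])^\top v_{ij}\big].
\]
Its mean is the nonrandom quantity $R=(q/3)\sum_{i<j}\E|v_{ij}|^2$. The summands are independent and bounded, with total variance at most $CR$. Bernstein's inequality gives $\Pr(U<R/2-x)\le e^{-cx}$.

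Rounding $\delta$ to a net of mesh $n^{-2}$ changes $U$ and $R$ by at most $C$, and leaves at most $e^{Cn}$ candidates. Hence, w.p.a.1,
\begin{equation}\label{eq:basic}
U\ge R/2-Cn\qquad\text{for all candidates.}
\end{equation}
At the minimizer $U\le0$, so $R\le Cn$.

For $n\ge3$ and $x,x'\in\mathbb R^n$, centering and expanding the square gives
\begin{equation}\label{eq:anova}
\frac1N\sum_{i\ne j}(x_i+x_j')^2\ge\frac1{2n}\sum_i\big[(x_i-t)^2+(x_i'+t)^2\big],\qquad t=\frac1n\sum_ix_i.
\end{equation}
Let $\tilde A_i,\tilde B_i$ be the fitted effects and $A_{0,i},B_{0,i}$ the true ones. By Assumption \ref{as:id} and \eqref{eq:anova}, for some $t$,
\[
|\tilde\theta-\theta_0|^2+\frac1n\sum_i\big[(\tilde A_i-A_{0,i}-t)^2+(\tilde B_i-B_{0,i}+t)^2\big]\le C/d.
\]
Each group has at least $\tau n$ members, so each $a_{0,r}+t$ is within $Cd^{-1/2}$ of a fitted value. For large $s_0$ this distance is less than $\Delta/2$. The matched values are therefore distinct and in the same order, so $|\tilde a_r-a_{0,r}-t|\le Cd^{-1/2}$ for every $r$. Taking $r=1$ gives $|t|\le Cd^{-1/2}$. The receiver effects are matched in the same way, which proves the first claim. The second follows from $D_{\tilde z_i,z_i}\le\sqrt d\,|(\tilde A_i,\tilde B_i)-\gamma_{z_i}|+C$.\qed

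\bigskip
\noindent\textbf{Proof of Remark \ref{rem:K}}

Inequality \eqref{eq:basic} holds simultaneously for the finitely many admissible numbers of groups. With the true numbers, the minimum of $U$ is at most zero. Suppose that a candidate has too few sender groups or too few receiver groups. Then, whatever the shift $t$, some shifted true value is at least $\Delta/2$ from all the fitted values. Assumption \ref{as:id} and \eqref{eq:anova} give $R\ge cns$. So $U\ge cns-Cn$, which exceeds any saving in the penalty. Every other candidate with wrong numbers has $U\ge-Cn$ and pays at least $\lambda_nn$ more in penalty.\qed

\bigskip
We next record that each agent's dyads distinguish between the types. For $v=(v_j)_{j\in J_i}$, put $[v]^2=q\sum_{j\in J_i}|v_j|^2$. Let $\bP_j^0(k)=\bP_{ij}(\delta_0;k,z_j)$. Apply Assumption \ref{as:id} to two configurations that differ only in the type of $i$. Since $\Pr(j\in J_i)=1/6$, we get $\E[\bP^0(k)-\bP^0(l)]^2\ge cD_{k,l}^2$. The $n-1$ possible summands are independent and lie in $[0,CD_{k,l}^2/n]$. By Hoeffding's inequality and a union bound, w.p.a.1,
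\begin{equation}\label{eq:sep}
[\bP^0(k)-\bP^0(l)]\ge cD_{k,l}\qquad\text{for all }i,k,l.
\end{equation}
Let $\Omega_n^0\in\mathcal F$ be the event on which \eqref{eq:pilot} and \eqref{eq:sep} hold. Call $\bar z\in\mathcal K^n$ \emph{accurate} if $n^{-1}\sum_jD_{\bar z_j,z_j}^2\le1$. Let $\mathcal T(\bar z)$ be the compact convex set of arrays of labels with $|T_j-\be_{\bar z_j}|_{\bar z_j}\le1$ for all $j$.

\begin{lemma}\label{lem:conf}
There is $c_1>0$ such that the following hold on $\Omega_n^0$ when $s\ge s_0$, with $\omega=e^{-c_1s}\le1/8$. For every $i$, every accurate $\bar z$, and all $(\delta,T),(\delta',T')\in\mathbb D_n\times\mathcal T(\bar z)$:
\begin{enumerate}[(i)]
\item $\sum_{l\ne k}(2+D_{k,l})^4M_i(\delta,T)_{lk}\le\omega^2$ for all $k$, and $\mn{M_i(\delta,T)-\Id}\le\omega$;
\item $\mn{M_i(\delta,T)-M_i(\delta',T')}\le\omega\big\{\sqrt d\,|\delta-\delta'|+\big(n^{-1}\sum_j|T_j-T_j'|_{\bar z_j}^2\big)^{1/2}\big\}$.
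\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k\ne l$. Write $\bP_j=\bP_{ij}(\delta;k,T_j)$ and $\tilde\bP_j(k)=\bP_{ij}(\tilde\delta;k,\tilde z_j)$. By \eqref{eq:zero}, $\bP_j$ is within $Cd^{-1/2}$ of $\bP_{ij}(\delta;k,\bar z_j)$. For large $s_0$ it therefore defines a regular probability law. Moreover,
\[
|\bP_j-\bP_j^0(k)|\le Cd^{-1/2}(1+D_{\bar z_j,z_j}),\qquad|\tilde\bP_j(k)-\bP_j^0(k)|\le Cd^{-1/2}(1+D_{\tilde z_j,z_j}).
\]
Both differences are thus at most $C$ in the norm $[\cdot]$, and the same holds for $\tilde\bP(l)-\bP^0(l)$.

Put $v=\tilde\bP(l)-\tilde\bP(k)$ and $w=\bP-\tilde\bP(k)$. By \eqref{eq:sep}, for large $s_0$ we have $[v]\ge cD_{k,l}$ and $[w]\le C\le[v]/4$. If rule \eqref{eq:rule} selects $l$, then
\[
\sum_{j\in J_i}(\by_j-q\bP_j)^\top v_j\ge[v]^2/2-[w][v]\ge[v]^2/4.
\]
The summands are independent, centered and bounded, with total variance at most $C[v]^2$. By Bernstein's inequality, for some $c_2>0$,
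\begin{equation}\label{eq:tail}
M_i(\delta,T)_{lk}\le e^{-c_2D_{k,l}^2}.
\end{equation}

Now move along the segment from $(\delta,T)$ to $(\delta',T')$, and denote derivatives along it by a dot. By \eqref{eq:zero},
\[
|\dot\bP_j|\le C|\delta-\delta'|+Cd^{-1/2}|T_j-T_j'|_{\bar z_j}.
\]
The score of the product law along the segment has mean zero and variance at most $C[\dot\bP]^2$. The derivative $(\dot M_i)_{lk}$ is the expectation of this score times $\mathbf 1\{\phi_i=l\}$. By the Cauchy--Schwarz inequality and \eqref{eq:tail}, it is bounded by $Ce^{-c_2D_{k,l}^2/2}$ times the expression in braces in (ii).

Take $c_1=c_2/8$. For any fixed $C$, large $s_0$, and $D^2\ge s\ge s_0$, we have $C(2+D)^4e^{-c_2D^2/2}\le\omega^2$. Both claims now follow from \eqref{eq:off}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:labels}}

We work conditionally on $\mathcal F$, on the event $\Omega_n^0$. Put $\hat D_i=D_{\hat z_i,z_i}$, $\iota_i=\mathbf 1\{\hat z_i\ne z_i\}$, and $\xi_i=T_i^*-\be_{z_i}$. Note that $\iota_i\le\hat D_i\le\hat D_i^2\le\hat D_i^4$. Apply Lemma \ref{lem:conf}(i) at $(\delta_0,T^0)$ with $\bar z=z$. Together with \eqref{eq:norm} and \eqref{eq:inv}, it gives $|\xi_i|_{z_i}\le3\hat D_i+2\omega(1+\hat D_i)$, and
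\begin{equation}\label{eq:mom}
\E\hat D_i^4\le\omega^2,\qquad\E\xi_i=0,\qquad\E|\xi_i|_{z_i}^2\le C\omega^2.
\end{equation}
By independence and Chebyshev's inequality,
\begin{equation}\label{eq:frac}
\frac1n\sum_i\iota_i\le\frac1n\sum_i\hat D_i^2\le\omega^2+o_P(1).
\end{equation}
So the event $\Omega_n=\Omega_n^0\cap\{\hat z\text{ is accurate}\}$ has probability tending to one.

(i) On $\Omega_n$, apply Lemma \ref{lem:conf} with $\bar z=\hat z$, and use \eqref{eq:inv}. On $\mathbb D_n\times\mathcal T(\hat z)$ we obtain $|\Phi_\delta(T)_i-\be_{\hat z_i}|_{\hat z_i}\le2\omega$ and
\[
\|\Phi_\delta(T)-\Phi_{\delta'}(T')\|_\infty\le4\omega\big(\sqrt d\,|\delta-\delta'|+\|T-T'\|_2\big).
\]
The columns of $M_i^{-1}$ sum to one, so $\Phi_\delta$ maps $\mathcal T(\hat z)$ into itself. Since $\|\cdot\|_2\le\|\cdot\|_\infty$ and $4\omega\le1/2$, it is a contraction in both norms. Thus \eqref{eq:fp} converges to its unique fixed point in that set. Evaluating the display at two fixed points gives the Lipschitz bound.

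(ii) We have $T^*\in\mathcal T(\hat z)$. On $\Omega_n$, the contraction property and \eqref{eq:inv} give
\begin{equation}\label{eq:resid}
\|\hat T(\delta_0)-T^*\|_2^2\le4\|\Phi_{\delta_0}(T^*)-T^*\|_2^2\le\frac{64}n\sum_i\mn{M_i(\delta_0,T^*)-M_i^0}^2.
\end{equation}
The right side is defined whether or not $\hat z$ is accurate. We bound its expectation without that restriction, so that the $\xi_j$ remain independent.

Fix $i$ and $k\ne l$. For $j\in J_i$, let $p_j$ be the three-valued law with mean $q\bP_{ij}(\delta_0;k,z_j)$. Replacing $z_j$ by $T_j^*$ multiplies $p_j$ by a function $1+\varrho_j$ of the outcome. The function $\varrho_j$ has mean zero under $p_j$ and is linear in $\xi_j$. By the chi-square bound, \eqref{eq:zero} and \eqref{eq:mom},
\[
\E\|\varrho_j\|_{L^2(p_j)}^2\le Cqd^{-1}\,\E|\xi_j|_{z_j}^2\le C\omega^2/n,
\]
which is at most one for large $n$.

Let $f=\mathbf 1\{\phi_i=l\}$, and let $f=\sum_{V\subset J_i}f_V$ be its Hoeffding decomposition in $L^2(\bigotimes_jp_j)$. That is, $f_V$ is the orthogonal projection of $f$ on the functions that depend only on the coordinates in $V$ and have mean zero in each of them. These subspaces are mutually orthogonal, so $\sum_V\|f_V\|^2=\|f\|^2=(M_i^0)_{lk}$. The product $\prod_{j\in V}\varrho_j$ lies in the subspace indexed by $V$. Expanding $\prod_j(1+\varrho_j)$ therefore gives
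\[
M_i(\delta_0,T^*)_{lk}-(M_i^0)_{lk}=\sum_{V\ne\emptyset}\Big\langle f_V,\prod_{j\in V}\varrho_j\Big\rangle.
\]
The term indexed by $V$ depends only on $(\xi_j)_{j\in V}$ and is linear in each of them. The $\xi_j$ are independent and centered, so different terms are uncorrelated. By the Cauchy--Schwarz inequality,
\[
\E\big[M_i(\delta_0,T^*)_{lk}-(M_i^0)_{lk}\big]^2\le\sum_{V\ne\emptyset}\|f_V\|^2\Big(\frac{C\omega^2}n\Big)^{|V|}\le\frac{C\omega^2}n(M_i^0)_{lk}.
\]
By \eqref{eq:off} and Lemma \ref{lem:conf}(i), the right side of \eqref{eq:resid} has expectation at most $C\omega^2/n$.\qed

\begin{lemma}\label{lem:score}
Under the conditions of Theorem \ref{thm:main}:
\begin{enumerate}[(i)]
\item $\E\big[\mathbf 1_{\Omega_n}|\hat S(\delta_0)-S(\delta_0,T^0)|^2\big]\le C\omega^2/m$;
\item w.p.a.1, uniformly in $\delta,\delta'\in\mathbb D_n$,
\[
|\hat S(\delta)-\hat S(\delta')+\cI_n(\delta-\delta')|\le C\big(\omega+|\delta-\delta_0|+|\delta'-\delta_0|+o_P(1)\big)|\delta-\delta'|.
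\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi_{ij}(\delta_0;k,l)=\mu_{ij}(k,l)+\nu_{ij}(k,l)$, where $\mu_{ij}$ is the mean given $Z$. Correspondingly, write $S(\delta_0,T)=S_\mu(T)+S_\nu(T)$. The score $\psi_{ij}(\delta_0;k,l)$ is bounded and has mean zero when the types are $(k,l)$. Hence $|\mu_{ij}(k,l)|\le Cqd^{-1/2}(D_{k,z_i}+D_{l,z_j})$. It follows that $S_\mu(T^0)=0$ and, for all $x,x'\in\mathbb R^{\mathcal K}$,
\begin{equation}\label{eq:mu}
\Big|\sum_{k,l}x_kx_l'\mu_{ij}(k,l)\Big|\le Cqd^{-1/2}|x|_{z_i}|x'|_{z_j}.
\end{equation}
We repeatedly use the identity $T_{ik}T_{jl}-T_{ik}'T_{jl}'=(T_{ik}-T_{ik}')T_{jl}+T_{ik}'(T_{jl}-T_{jl}')$. On $\Omega_n$, for $T,T'\in\mathcal T(\hat z)$, it combines with \eqref{eq:norm}, \eqref{eq:mu} and the Cauchy--Schwarz inequality to give
\begin{equation}\label{eq:Smu}
|S_\mu(T)-S_\mu(T')|\le\frac{Cq}{m\sqrt d}\sum_{i,j}(1+\hat D_i)(1+\hat D_j)|T_i-T_i'|_{\hat z_i}\le Cd^{-1/2}\|T-T'\|_2.
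\end{equation}
Also, by Theorem \ref{thm:labels}(i),
\begin{equation}\label{eq:l1}
\sum_k|\hat T_{ik}(\delta)-T_{ik}^0|\le2\omega+2\iota_i\qquad(\delta\in\mathbb D_n).
\end{equation}

(i) Put $T=\hat T(\delta_0)$. The difference to be bounded is
\[
[S_\nu(T)-S_\nu(T^0)]+[S_\mu(T)-S_\mu(T^*)]+S_\mu(T^*).
\]
Given $\mathcal F$ and $\hat z$, the first term is a sum of independent centered vectors. By \eqref{eq:env} and \eqref{eq:l1}, its conditional second moment is at most $Cm^{-1}(\omega^2+n^{-1}\sum_i\iota_i)$. By \eqref{eq:mom}, its contribution is at most $C\omega^2/m$. The second term contributes at most $C\omega^2/(nd)$, by \eqref{eq:Smu} and Theorem \ref{thm:labels}(ii).

For the third term, replace $\mathbf 1_{\Omega_n}$ by $\mathbf 1_{\Omega_n^0}$, condition on $\mathcal F$, and substitute $T_i^*=\be_{z_i}+\xi_i$. The constant part is zero. The linear part is a sum over $i$ of linear functions of $\xi_i$, each bounded by $Cn^{-1}d^{-1/2}|\xi_i|_{z_i}$ in view of \eqref{eq:mu}. The quadratic part is a sum over dyads of bilinear functions of $(\xi_i,\xi_j)$, each bounded by $Cn^{-2}d^{-1/2}|\xi_i|_{z_i}|\xi_j|_{z_j}$. All these terms are centered and uncorrelated. By \eqref{eq:mom}, their total second moment is at most $C\omega^2/(nd)$. Since $nd\ge m$, (i) follows.

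(ii) Put $T=\hat T(\delta)$ and $T'=\hat T(\delta')$. Then
\[
\hat S(\delta)-\hat S(\delta')=[S(\delta,T)-S(\delta',T)]+[S(\delta',T)-S(\delta',T')].
\]
By \eqref{eq:env}, \eqref{eq:frac} and Chebyshev's inequality, we have $\partial_\delta S(\delta_0,T^0)=-\cI_n+o_P(1)$ and, w.p.a.1,
\[
\frac1m\sum_{E_3}\bar y_{ij}\le C,\qquad\frac1m\sum_{E_3}\bar y_{ij}(\iota_i+\iota_j)\le C\omega^2+o_P(1).
\]
With \eqref{eq:env} and \eqref{eq:l1}, these give
\[
|\partial_\delta S(\bar\delta,T)+\cI_n|\le C(\omega+|\bar\delta-\delta_0|)+o_P(1),
\]
uniformly in $\delta,\bar\delta\in\mathbb D_n$, where $T$ is held fixed in the derivative. Integrating along the segment from $\delta'$ to $\delta$ handles the first bracket.

For the second bracket we use a cut-norm bound, as \citet{gv} do for sparse graphs. Fix $k,l$ and $x,x'\in\{-1,1\}^n$. Each coordinate of
\[
\sum_{i<j,\ \{i,j\}\in E_3}x_ix_j'\nu_{ij}(k,l)
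\]
is a sum of independent bounded centered variables with total variance at most $Cnd$. Since $d\ge1$, Bernstein's inequality shows that its absolute value exceeds $C'n\sqrt d$ with probability at most $2e^{-2n}$, for a large constant $C'$. Take a union bound over the $4^n$ sign patterns and over $k,l$ and the coordinates. By bilinearity, w.p.a.1 the bound holds for all $x,x'\in[-1,1]^n$. Thus
\[
|S_\nu(T)-S_\nu(T')|\le Cd^{-1/2}\|T-T'\|_\infty.
\]
The same bound holds for $S_\mu$ by \eqref{eq:Smu}. It also holds for $S(\delta',\cdot)-S(\delta_0,\cdot)$, because $|\psi_{ij}(\delta';k,l)-\psi_{ij}(\delta_0;k,l)|\le Cd^{-1/2}\bar y_{ij}$. By Theorem \ref{thm:labels}(i), the second bracket is therefore at most $C\omega|\delta-\delta'|$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}

By \eqref{eq:pilot}, $\tilde z$ misclassifies at most a fraction $C_0/s$ of the agents. So \eqref{eq:info} gives $|\cI_n(\tilde\delta,\tilde z)-\cI_n|\le Cs^{-1/2}$ w.p.a.1. By Lemmas \ref{lem:oracle} and \ref{lem:score}(ii), the map \eqref{eq:scoring} has Lipschitz constant at most $Cs^{-1/2}+o_P(1)$ on $\mathbb D_n$. For large $s_0$, this is at most $1/2$ w.p.a.1.

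We have $\E|S(\delta_0,T^0)|^2\le C/m$. By Lemma \ref{lem:score}(i), the map moves $\delta_0$ by $O_P(m^{-1/2})=o_P(d^{-1/2})$. Hence, w.p.a.1, it maps $\mathbb D_n$ into itself. The iteration then converges to the unique root $\hat\delta^{(3)}$ of $\hat S$ in $\mathbb D_n$, and
\[
|\hat\delta^{(3)}-\delta_0|\le C|\hat S(\delta_0)|=O_P(m^{-1/2}).
\]
Apply Lemma \ref{lem:score}(ii) to $(\hat\delta^{(3)},\delta_0)$, and then Lemma \ref{lem:score}(i). We obtain
\[
\sqrt m\,\big|\hat\delta^{(3)}-\delta_0-\cI_n^{-1}S(\delta_0,T^0)\big|\le\omega Y_n+o_P(1),
\]
where $Y_n$ denotes a generic nonnegative variable with $\E Y_n^2\le C$. The same holds for the other two rotations. The three versions of $S(\delta_0,T^0)$ average to $m^{-1/2}W_n$, so
\begin{equation}\label{eq:lin}
\big|\sqrt m\,(\hat\delta_n-\delta_0)-\cI_n^{-1}W_n\big|\le\omega Y_n+o_P(1).
\end{equation}
By Lemma \ref{lem:oracle}, $\mathcal R_n(\hat\delta_n)\le C\omega+o(1)$. For large $s_0$ the factor $C$ is absorbed into the exponent, which proves (i).

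By \eqref{eq:info} and \eqref{eq:frac}, $|\hat\cI_n-\cI_n|\le C\omega^2+o_P(1)$. In view of \eqref{eq:lin}, the ratio in (ii) then differs from $v^\top\cI_n^{-1}W_n/(v^\top\cI_n^{-1}v)^{1/2}$ by at most $\omega Y_n+o_P(1)$. The latter ratio is asymptotically standard normal, and $\Pr(\omega Y_n>\sqrt\omega)\le C\omega$. The distribution functions in (ii) thus differ by at most $C\sqrt\omega+o(1)$, which proves (ii). If $s_n\to\infty$, then $\omega\to0$, and (iii) follows from \eqref{eq:lin} and Lemma \ref{lem:oracle}.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}}

Suppose that the smallest gap is $a_{0,r+1}-a_{0,r}$. The receiver case is symmetric. Start from groups whose sizes are as equal as possible. Choose a set $V$ of $\lfloor cn\rfloor$ agents in sender group $r$, small enough that moving any of them to group $r+1$ keeps the memberships in $\mathcal Z_n$.

(i) Put $i\in V$ in sender group $r+\sigma_i$, where the $\sigma_i\in\{0,1\}$ are fair coins, independent of each other and of $Z$. It suffices to bound the average of $\mathcal R_n$ under this prior. Let $O$ denote the network, the covariates and any auxiliary randomization. Let $f$ be the coordinate of $W_n$ that corresponds to $a_{r+1}$. We show that $f$ cannot be predicted accurately from $O$.

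Let $\chi_i$ indicate membership of sender group $r+1$, and let $\partial_1,\partial_2$ denote derivatives in $\pi_{ij},\pi_{ji}$. Then
\[
f=m^{-1/2}\sum_{i<j}(\chi_i\partial_1\ell_{ij}+\chi_j\partial_2\ell_{ij}).
\]
For a function of $(O,\sigma)$, let $\nabla_i$ denote its value at $\sigma_i=1$ minus its value at $\sigma_i=0$. Put $\Gamma_i=\sqrt{m/d}\,\nabla_if$. Let $\varpi_i=\Pr(\sigma_i=1\mid O,\sigma_{-i})$ and $\Lambda_i=\ln[\varpi_i/(1-\varpi_i)]$. Thus $\Lambda_i$ is $\nabla_i$ of the log-likelihood of the whole network. Neither $\Gamma_i$ nor $\Lambda_i$ involves $\sigma_i$ as an argument. For $j\ne i$, only the dyad $\{i,j\}$ contributes to their differences in $\sigma_j$. With $\bar g_{ij}=q+g_{ij}+g_{ji}$, the bounds on second derivatives give
\begin{equation}\label{eq:weak}
|\nabla_j\Lambda_i|\le C\Delta^2\bar g_{ij},\qquad|\nabla_j\Gamma_i|\le C\Delta d^{-1/2}\bar g_{ij}.
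\end{equation}

Given $(\sigma,Z)$, both $\Lambda_i$ and $\Gamma_i$ are sums over $j$ of independent terms. The mean of $\Lambda_i$ is, up to sign, a sum of KL divergences. Its absolute mean and its variance are at most $Cnq\Delta^2=Cs$.

There are at least $cn$ partners $j$ with $\chi_j=0$. For these, the summand of $\sqrt d\,\Gamma_i$ is $\partial_1\ell_{ij}$ evaluated at $\sigma_i=1$. When $\sigma_i=1$, its variance is at least $q(\partial_u\Psi_n)^2/\Psi_n\ge cq$. The same order holds when $\sigma_i=0$, because the two laws of the dyad have a likelihood ratio bounded above and below. So the conditional variance of $\Gamma_i$ is at least $c$. Its fourth central moment is at most $C$, by \eqref{eq:env} and $d\ge1$.

Consequently $\E[\Gamma_i^4\mid\sigma,Z]\le C(\E[\Gamma_i^2\mid\sigma,Z])^2$, and the Paley--Zygmund inequality gives $\Pr(|\Gamma_i|\ge c)\ge c$. Applying Chebyshev's inequality to $\Lambda_i$, we obtain
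\begin{equation}\label{eq:nondeg}
\Pr\big(|\Gamma_i|\ge c,\ |\Lambda_i|\le C(1+s)\big)\ge c.
\end{equation}

Let $\bar\Gamma_i$ be $\Gamma_i$ clipped to $[-1,1]$, and put
\[
U_i=(\sigma_i-\varpi_i)\bar\Gamma_i,\qquad U=\sum_{i\in V}U_i.
\]
Conditionally centered sums of this kind are used by \citet{chatterjee}. We have $\E[U_i\mid O,\sigma_{-i}]=0$, and hence $\E[U\mid O]=0$. For $j\ne i$, the same identity allows us to subtract from $U_j$ its value at $\sigma_i=0$. By \eqref{eq:weak},
\[
|\E U_iU_j|\le\E|\nabla_iU_j|\le Cq(\Delta^2+\Delta d^{-1/2})\le C(1+s)/n.
\]
Thus $\E U^2\le Cn(1+s)$. On the other hand, $f=f|_{\sigma_i=0}+\sigma_i\nabla_if$ and $\Gamma_i\bar\Gamma_i\ge0$. By \eqref{eq:nondeg},
\[
\E[fU]=\sqrt{d/m}\sum_{i\in V}\E\big[\varpi_i(1-\varpi_i)\Gamma_i\bar\Gamma_i\big]\ge\sqrt n\,e^{-C(1+s)}.
\]
The Cauchy--Schwarz inequality now gives
\[
\E\,\mathrm{Var}(f\mid O)\ge(\E[fU])^2/\E U^2\ge e^{-C(1+s)}.
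\]

Let $f'$ be a conditionally independent copy of $f$ given $O$, and put $X=|f-f'|$. By \eqref{eq:env}, $\E f^4\le C$. Therefore
\[
(\E X^2)^2\le\E\min(1,X)\cdot\E\max(X^3,X^4)\le C\,\E\min(1,X).
\]
Since $\E X^2=2\E\,\mathrm{Var}(f\mid O)$, the triangle inequality shows that every function $\bar f$ of $O$ satisfies
\[
\E\min(1,|f-\bar f|)\ge\tfrac12\E\min(1,X)\ge e^{-C(1+s)}.
\]

Finally, let $\bar\cI$ be the mean of $\cI_n$ over $Z$ and $\sigma$. The terms of $\cI_n$ for disjoint dyads are independent, so $\cI_n=\bar\cI+o_P(1)$. Take $\bar f$ to be the $a_{r+1}$ coordinate of $\sqrt m\,\bar\cI(\bar\delta_n-\delta_0)$. Lemma \ref{lem:oracle} holds uniformly over $\mathcal Z_n$, so $|f-\bar f|\le C\sqrt m\,|\bar\delta_n-\orc|+o_P(1)$. This proves (i).

(ii) We use the standard argument that a regular efficient estimator is asymptotically linear. Suppose that such an estimator exists, and take memberships that attain the maximum in (i). Along a subsequence, $\cI_n\overset p\to\cI$, and $(\sqrt m(\bar\delta_n-\delta_0),W_n)$ converges in law under $\delta_0$ to a pair $(X,W)$. Here $X\sim \mathcal N(0,\cI^{-1})$ and $W\sim \mathcal N(0,\cI)$.

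By Lemma \ref{lem:oracle} and Le Cam's third lemma \citep[Theorem 6.6]{vdv}, the limit law of $\sqrt m(\bar\delta_n-\delta_0)$ under $\delta_h$ is the law of $X$ reweighted by $\exp(h^\top W-h^\top\cI h/2)$. By hypothesis, this law has mean $h$. Differentiating at $h=0$ gives $\E XW^\top=\Id$, and hence $\E|X-\cI^{-1}W|^2=0$. So $\mathcal R_n(\bar\delta_n)\to0$ along the subsequence, which contradicts (i).

(iii) Consider the $|V|$ memberships in which exactly one agent of $V$ is moved. The KL divergence between any two of the resulting laws is at most $Cnq\Delta^2=Cs$. By Fano's inequality, the average probability of selecting the correct one is at most $(Cs+\ln2)/\ln|V|$.\qed

\end{document}
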